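# Traffic Routing with Real-Time Information: The Wardrop Approximation Can Require Doubly Exponentially Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents, each routing $V$ vehicles for $T$ steps while observing the traffic, on an uncapacitated network with non-decreasing, $L$-Lipschitz latencies. We prove that the latencies of every subgame-perfect equilibrium are within $16L\sqrt T\,N^{-2^{-T}}$ of the Wardrop latencies in root mean square. For every $V$, networks with affine latencies and $O(T\log N)$ roads attain this rate, up to a factor $O(\sqrt T)$ and a constant shift of $T$. In the worst case, the Wardrop approximation thus breaks down at horizon $(1+o(1))\log_2\log_2N$. For single-vehicle agents, affine latencies and free-flow trip times of at least one, the worst-case price of anarchy jumps there from at most $4/3+o(1)$ to $\Omega(\sqrt L)$. Finally, with single-vehicle agents, agent-specific road access and a logarithmic horizon, the only equilibrium outcome can cost $\Omega(N)$ times the optimum.

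**Index Terms:** Traffic routing, dynamic games, mean-field approximation.

## I. Introduction

Navigation systems let drivers revise their route at every junction in response to the traffic. Network loads, on the other hand, are usually predicted by an equilibrium in which nobody reacts to anybody else. The standard justification is that one agent among many has almost no effect on the latencies. With real-time information, however, an agent can also affect what the others do next. We ask how large the population must be for this second effect to be negligible.

*Related work:* Benenati and Grammatico [1] model fleets whose vehicles draw their next road at random. They replace the realized loads by their means, bound the resulting error by a term of order $(NV)^{-1/2}$, and obtain feedback by re-solving an open-loop game. They do not analyze the game in which agents anticipate each other's feedback.

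Without feedback, the convergence of Nash equilibria to the Wardrop equilibrium [2] is well understood [3]–[5]. The mean-field routing policies of [6] likewise depend only on a vehicle's own state. In [7], exponentially many agents are needed for a mean-field policy to be an approximate equilibrium. That bound relies on population-dependent transitions, which are absent here. Subgame-perfect equilibria of step-by-step routing games are studied in [8], from the viewpoint of computational complexity.

Whether closed-loop equilibria approach open-loop ones in large populations is a classical question [9], and observable small players need not be negligible [10]. For games driven by diffusions, convergence results are given in [11]–[14]. For routing games in which the players move one at a time, the price of anarchy is unbounded [15]. To our knowledge, neither a network-independent rate for all subgame-perfect routing equilibria nor a doubly exponential lower bound was known.

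We borrow three ideas. Multiple continuation equilibria serve as threats in [16], a minute incentive is magnified backwards in time in [17], and the first deviator is singled out for punishment in [18]. The sensitivity of nonatomic routing to approximate optimality, which underlies our rate, is studied for the social cost in [19].

*Contributions:*

- In Section IV-A, we bound the distance between every subgame-perfect equilibrium and the Wardrop equilibrium, for non-decreasing Lipschitz latencies. The bound decays as $N^{-2^{-T}}$ and depends neither on the network nor on $V$.
- In Sections IV-B and IV-C, we show that this rate is attained, up to a constant shift of $T$, with affine latencies on networks that grow logarithmically with $N$. The tool is a small network that converts an incentive $\varepsilon$ into a latency change of order $\sqrt\varepsilon$.
- In Section V, for $V=1$ and affine latencies, we show that the price of anarchy jumps at the critical horizon. We also show that, with agent-specific road access and a logarithmic horizon, no equilibrium selection can restore the Wardrop prediction.

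The Appendix contains the proofs.

## II. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\operatorname{avg}(x^i):=\frac1N\sum_{i=1}^Nx^i$, and $(x)_+:=\max\{x,0\}$. Logarithms are in base 2. Expectation is denoted by $\mathbb E$.

## III. Traffic routing as a dynamic game

### A. Routing with real-time information

The nodes of the network lie in layers $1,\dots,T+1$, and a road of step $t$ leads from layer $t$ to layer $t+1$. Any road graph takes this form after time expansion. Conversely, a layered network can be made strongly connected, with self-loops as in [1], by adding roads that do not lead to a later layer. No vehicle that arrives on time can use these roads.

Agent $i\in\{1,\dots,N\}$ controls $V$ vehicles with a common origin in layer $1$ and a common destination in layer $T+1$. A road is *admissible* for $i$ if it lies on a path between the two, and we assume that such a path exists. Under *restricted access*, these paths must in addition lie in a subgraph that depends on $i$. Our upper bounds allow restricted access. Among our lower bounds, only Theorem 4 uses it.

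At each step, the agents observe the *history*, that is, the roads taken so far by all vehicles. Each agent then selects, possibly at random, a distribution over the admissible roads leaving each node. Its vehicles draw their roads independently from these distributions, and different agents randomize independently.

Let $\hat M^i_e$ be the fraction of the vehicles of agent $i$ that take road $e$. The realized loads, latencies and costs are
$$\hat\sigma:=\operatorname{avg}(\hat M^i),\qquad \hat c:=\ell(\hat\sigma):=(\ell_e(\hat\sigma_e))_e,\qquad J_i:=\mathbb E\langle\hat M^i,\hat c\rangle .$$

**Assumption 1.** Each $\ell_e:[0,1]\to\mathbb R_{\ge0}$ is non-decreasing and $L$-Lipschitz, with $L>0$.

One agent can thus change a latency directly by at most $L/N$. This is the setting of [1] with certain arrival and without local costs or capacity constraints, except that the expected cost is exact and the strategies use feedback.

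**Definition 1.** A strategy profile is a *subgame-perfect equilibrium* (SPE) if, after every feasible history, no agent can lower its expected remaining cost by changing its own strategy.

An SPE exists by backward induction. Since the horizon is finite, a profile is an SPE if and only if no one-step deviation is profitable.

### B. The Wardrop approximation

A *state* $\rho=(\rho^i)_i$ at step $t$ lists the distribution of each agent's vehicles over layer $t$. Let $\Omega_i(t,\rho^i)$ be the polytope of unit flows on admissible roads from $\rho^i$ to the destination of $i$. Its elements consist of $T-t+1$ probability vectors, so
$$\|M\|\le\sqrt T,\qquad\|M-M'\|\le\sqrt{2(T-t+1)}\qquad\text{for }M,M'\in\Omega_i(t,\rho^i).\tag{1}$$

**Definition 2.** Flows $M^{*i}\in\Omega_i(t,\rho^i)$, with $\sigma^*:=\operatorname{avg}(M^{*i})$ and $c^*:=\ell(\sigma^*)$, form a *Wardrop equilibrium* at $(t,\rho)$ if each $M^{*i}$ minimizes $\langle\cdot,c^*\rangle$ over $\Omega_i(t,\rho^i)$.

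Any minimizer of $\sum_e\int_0^{\sigma_e}\ell_e$ is a Wardrop equilibrium [20]. We fix one for each $(t,\rho)$, and omit the arguments for the initial state. The *Wardrop policy* of agent $i$ splits its vehicles at each node in proportion to $M^{*i}$. Its Wardrop cost is $J_i^*:=\langle M^{*i},c^*\rangle$.

**Lemma 1.** Let Assumption 1 hold and fix $(t,\rho)$.

(i) If $M^i\in\Omega_i(t,\rho^i)$ for all $i$ and $\sigma=\operatorname{avg}(M^i)$, then $\|\ell(\sigma)-c^*\|^2\le L\langle\sigma-\sigma^*,\ell(\sigma)\rangle$. In particular, $c^*(t,\rho)$ is unique.

(ii) If $\rho'$ differs from $\rho$ for only one agent, then $\|c^*(t,\rho)-c^*(t,\rho')\|\le\frac LN\sqrt{2(T-t+1)}$.

The following estimate is of a familiar type [4], [5] and serves as our baseline.

**Proposition 1.** Let Assumption 1 hold. If each agent observes only its own vehicles, then every Nash equilibrium satisfies $\mathbb E\|\hat c-c^*\|^2\le L^2T/N$. The same bound holds for the deterministic game in which, as in [1], each flow is replaced by its mean.

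Without real-time information, a population linear in $T$ therefore suffices. Moreover, the equilibrium of [1] and the Wardrop equilibrium predict the same latencies up to $L\sqrt{T/N}$, so the results below apply to both predictions.

## IV. Accuracy of the Wardrop approximation under feedback

### A. A bound for all equilibria

**Theorem 1.** Under Assumption 1, for all $N$, $V$ and $T$, every SPE satisfies
$$\big(\mathbb E\|\hat c-c^*\|^2\big)^{1/2}\le16L\sqrt T\,N^{-2^{-T}},\qquad \max_i|J_i-J_i^*|\le16LT\,N^{-2^{-T}}.$$

The proof proceeds backwards in time. An error $\varepsilon$ in the continuation costs distorts the current incentives by $\varepsilon$, and Lemma 1 turns this into a latency error of order $\sqrt\varepsilon$. We show next that this loss can occur at every step.

### B. A network that amplifies incentives

In our constructions, the *load* of a road is $N\hat\sigma_e$, and times are expressed in units of $1/N$. A road of *slope* $s$ has $\ell_e(\sigma)=s\sigma$, so its traversing time is $s$ times its load. A *unit road* has slope 1. A *lane* is a path with new interior nodes and a constant traversing time, which is zero unless specified.

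Given integers $D,R\ge1$, let
$$p_j:=\lfloor D2^{-j}\rfloor,\qquad m_0:=D,\qquad m_1:=m_0+p_1,\qquad m_{j+1}:=2m_j+p_{j+1}\quad(j\ge1).$$
A *$(D,R)$-lever* has unit roads $a_0,\dots,a_R,b_1,\dots,b_R$ and classes of agents $\alpha_0,\dots,\alpha_R,\beta_1,\dots,\beta_R$. Each class of index $j$ contains $m_j$ agents and has two routes. Each route begins with a lane of its own and then uses the following unit roads:

| Class | Route 0 | Route 1 |
|---|---|---|
| $\alpha_j$, $0\le j<R$ | $a_j$ | $a_{j+1},\,b_{j+1}$ |
| $\beta_j$, $1\le j<R$ | $b_j$ | $a_{j+1},\,b_{j+1}$ |
| $\alpha_R$ | $a_R$ | none |
| $\beta_R$ | $b_R$ | none |

The *output road* $a_0$ may carry a fixed additional load, while the other roads carry no further traffic. In *configuration* $x\in\{0,1\}$, all vehicles take route $x$. For each class, we put a non-negative time on one of its two initial lanes so that, in configuration 0,
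$$\Delta:=\text{time of route 1}-\text{time of route 0}=\begin{cases}-1/2&\text{if }j<R,\\ \phantom{-}1/2&\text{if }j=R.\end{cases}\tag{2}$$

**Lemma 2.** A $(D,R)$-lever has fewer than $2^{R+2}D$ agents, and the load of $a_0$ is larger by $D$ in configuration 0 than in configuration 1. Suppose that, in either configuration, one agent moves a fraction $q\in(0,1]$ of its vehicles to its other route. Then its cost on the lever

(i) decreases by at most $\max\{p_R,2/3\}$;

(ii) increases by at least $1/2-p_R$ if $q=1$.

Hence a threat of size about $D2^{-R}$, addressed to about $2^RD$ agents, controls a latency change of size $D$. This change is the geometric mean of the threat and the number of agents, and it can in turn serve as the threat for an earlier lever.

### C. The critical horizon

Chaining one level of levers per time step gives our main result.

**Theorem 2.** Let $N\ge2^{12}$, $V\ge1$ and $T\ge12$. There is a game with $O(T\log N)$ roads and affine latencies of slope at most 1 that has two SPEs whose latencies on some road are deterministic and differ by at least
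$$2^{-12}\,N^{-2^{11-T}}.$$
In both SPEs, the decisions depend only on the road loads of the preceding step.

If $V=1$, then $T\ge6$ suffices and the difference is at least $2^{-8}N^{-2^{5-T}}$. In this case both SPEs are pure, and any one-step deviation to another road costs the deviator at least $1/(2N)$.

**Remark 1.** As the two equilibria are far from each other, no single prediction is accurate for both. For $V=1$, both survive any perturbation of the latency functions smaller than $1/(4NT)$ in the supremum norm. The effect is thus not caused by ties or by constant latencies.

Let $\operatorname{err}(N,V,T)$ be the supremum of $(\mathbb E\|\hat c-c^*\|^2)^{1/2}$ over all games that satisfy Assumption 1 with $L=1$ and all their SPEs.

**Corollary 1.** For $N\ge2^{12}$, $V\ge1$ and $T\ge12$,
$$2^{-13}\,N^{-2^{11-T}}\le\operatorname{err}(N,V,T)\le16\sqrt T\,N^{-2^{-T}}.$$
Consequently, uniformly in $V$:

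(i) for fixed $\epsilon>0$, the error tends to zero as $N\to\infty$ if $T\le(1-\epsilon)\log\log N$;

(ii) the error is at least $2^{-14}$ if $T\ge\log\log N+11$;

(iii) for fixed $0<\delta<2^{-14}$, the least population $N_\delta$ from which on the error is at most $\delta$ satisfies $\log\log N_\delta=T+O(\log\log T)$.

## V. Inefficiency beyond the critical horizon

In this section $V=1$. The *social cost* is $\operatorname{avg}(J_i)$, and $\mathrm{OPT}$ is its minimum over all strategy profiles.

### A. Price of anarchy

Consider the games with latencies $\ell_e(\sigma)=\tau_e+k_e\sigma$, where $\tau_e\ge0$ and $0\le k_e\le L$, in which every admissible route has free-flow time at least 1. Let $\operatorname{PoA}(N,T,L)$ be the supremum, over these games and their SPEs, of the ratio between the social cost and $\mathrm{OPT}$.

**Theorem 3.** It holds that $\operatorname{PoA}(N,T,L)\le\frac43+16LT\,N^{-2^{-T}}$. On the other hand, if $L\ge4$, $N\ge2^{13}L$ and $T\ge\lceil\log\log N\rceil+7$, then
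$$\operatorname{PoA}(N,T,L)\ge2^{-14}\sqrt L .$$

For fixed $L$ and $N\to\infty$, the nonatomic guarantee $4/3$ of [21] thus holds up to horizon $(1-\epsilon)\log\log N$. From horizon $\log\log N+8$ on, no guarantee independent of $L$ is possible.

### B. Equilibrium selection

Theorems 2 and 3 leave open whether some other equilibrium stays close to the Wardrop prediction. With restricted access and a logarithmic horizon, there may be none.

**Theorem 4.** Let $N\ge6$ and $T\ge6\log N$. There is a game with restricted access and affine latencies of slope at most 1 in which all SPEs have the same outcome. In this outcome, a road whose Wardrop latency is at most $3/N$ has latency at least $1/6$, and the social cost is at least $\frac N{180}\mathrm{OPT}$.

## VI. Conclusion

When agents can react to the traffic, the worst-case population needed for the Wardrop approximation is doubly exponential in the horizon, whereas a linear population suffices without feedback. Affine latencies already produce this effect, for every fleet size. Our examples are worst-case networks that depend on $N$, and their constants are not optimized. We do not determine the rate on a fixed network, or the horizon at which the best equilibrium first departs from the Wardrop prediction.

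## Appendix

### A. Proofs of Section III

*Proof of Lemma 1:* Applying Assumption 1 to each road gives
$$\|\ell(\sigma)-\ell(\sigma')\|^2\le L\langle\sigma-\sigma',\ell(\sigma)-\ell(\sigma')\rangle.\tag{3}$$

(i) Take $\sigma'=\sigma^*$ and use $\langle\sigma-\sigma^*,c^*\rangle\ge0$. If $(M^i)_i$ is also a Wardrop equilibrium, then $\langle\sigma-\sigma^*,\ell(\sigma)\rangle\le0$, which gives uniqueness.

(ii) Let $(M,c)$ and $(M',c')$ be the two equilibria, and let $i$ be the agent whose state differs. For $j\ne i$, the flows $M^j$ and $M'^j$ lie in the same polytope, so $\langle M^j-M'^j,c-c'\rangle\le0$. Then (3) gives $\|c-c'\|^2\le\frac LN\|M^i-M'^i\|\,\|c-c'\|$. Both $M^i$ and $M'^i$ consist of $T-t+1$ probability vectors, so $\|M^i-M'^i\|\le\sqrt{2(T-t+1)}$. ∎

*Proof of Proposition 1:* Let agent $i$ switch to its Wardrop policy, using fresh randomness. Its new flow has mean $M^{*i}$ and is independent of $\hat c$. The other flows do not change, so each latency rises by at most $L/N$. Hence $\mathbb E\langle\hat M^i,\hat c\rangle\le\langle M^{*i},\mathbb E\hat c\rangle+LT/N$. Average over $i$ and apply Lemma 1(i). For the deterministic game, drop the expectations. ∎

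### B. Proofs of Section IV

*Proof of Theorem 1:* Fix an SPE. For a feasible history $H$ leading to the state $\rho$ at step $t$, let $J_i(H)$ be the expected remaining cost of agent $i$. Subscripts $\ge t$ and $>t$ select the roads of those steps. Define
$$r_t:=\max_H\mathbb E\big[\|\hat c_{\ge t}-c^*(t,\rho)\|^2\,\big|\,H\big]^{1/2},\qquad g_t:=\max_{H,i}\big(J_i(H)-J_i^*(t,\rho)\big)_+ ,$$
with $r_{T+1}=g_{T+1}=0$. Set
$$\eta:=L\sqrt{2T}/N,\qquad e_t:=g_t+\sqrt T\,r_t+\sqrt T\,\eta .$$
We now fix $H$ and condition on it. In Steps 1–3, $M^{*i}$, $\sigma^*$ and $c^*$ without arguments refer to $(t,\rho)$.

Let $y^i$ be the realized flow of agent $i$ at step $t$, and let $\rho^+$ be the resulting state. We complete these moves by the Wardrop equilibrium of the next step:
$$\tilde M^i:=\big(y^i,M^{*i}(t+1,\rho^+)\big)\in\Omega_i(t,\rho^i),\qquad\tilde\sigma:=\operatorname{avg}(\tilde M^i),$$
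$$\tilde c:=\ell(\tilde\sigma)=\big(\ell(\operatorname{avg}(y^i)),\,c^*(t+1,\rho^+)\big).$$
Changing a single $y^i$ moves the first block of $\tilde c$ by at most $L\sqrt2/N$. By Lemma 1(ii), it moves the second block by at most $L\sqrt{2(T-t)}/N$. It therefore moves $\tilde c$ by at most $\eta$.

*Step 1: lower bound on the cost.* The realized flow $\hat M^i_{>t}$ belongs to $\Omega_i(t+1,\rho^{+i})$. Under the latencies $c^*(t+1,\rho^+)$, it thus costs at least $J_i^*(t+1,\rho^+)$. By (1) and the Cauchy–Schwarz inequality,
$$J_i(H)\ge\mathbb E\langle\tilde M^i,\tilde c\rangle-\sqrt T\,r_{t+1}.\tag{4}$$

*Step 2: upper bound on the cost.* Let agent $i$ use its Wardrop policy at step $t$ and then resume its equilibrium strategy. Denote its move by $v$, drawn independently of $(y^j)_j$. Let $c'$ be the value of $\tilde c$ when $v$ replaces $y^i$.

Let $W\in\Omega_i(t,\rho^i)$ be the flow that starts with $v$ and then splits in proportion to $M^{*i}$. It is well defined because $v$ only reaches nodes visited by $M^{*i}$. It is linear in $v$, so $\mathbb EW=M^{*i}$.

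After the deviation, the Wardrop cost of $i$ at step $t+1$ is at most $\langle W_{>t},c'_{>t}\rangle$. Its equilibrium continuation cost exceeds the Wardrop cost by at most $g_{t+1}$. Since the deviation is not profitable, $\|c'-\tilde c\|\le\eta$, and $W$ is independent of $\tilde c$,
$$J_i(H)\le\mathbb E\langle W,c'\rangle+g_{t+1}\le\langle M^{*i},\mathbb E\tilde c\rangle+\sqrt T\,\eta+g_{t+1}.\tag{5}$$

*Step 3: recursion.* Combining (4) and (5) and averaging over $i$ gives $\mathbb E\langle\tilde\sigma-\sigma^*,\tilde c\rangle\le e_{t+1}$. By Lemma 1(i),
$$\mathbb E\|\tilde c-c^*\|^2\le Le_{t+1}.$$
We also have $\mathbb E\|\hat c_{\ge t}-\tilde c\|^2\le r_{t+1}^2$. The triangle inequality and (5) then yield
$$r_t\le r_{t+1}+\sqrt{Le_{t+1}},\qquad g_t\le g_{t+1}+\sqrt T\,\eta+\sqrt{TLe_{t+1}}.$$
As $\sqrt T\eta\le e_{t+1}$, the quantities $x_t:=e_t/(LT)$ satisfy
$$x_{T+1}=\sqrt2/N,\qquad x_t\le2x_{t+1}+2\sqrt{x_{t+1}}.$$

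*Step 4: conclusion.* Suppose first that $16N^{-2^{-T}}\le4$. Then $16N^{-2^{-s}}\le1$ for all $s<T$. Since $x_t\le4\sqrt{x_{t+1}}$ whenever $x_{t+1}\le1$, induction gives $x_{T+1-s}\le16N^{-2^{-s}}$ for $s=0,\dots,T$. Both claims follow from
$$\sqrt T\,r_1+g_1\le LTx_1,\qquad-\sqrt T\,r_1\le J_i-J_i^*\le g_1 .$$

If instead $16N^{-2^{-T}}>4$, then crude bounds suffice. By (1), $\|\hat c-c^*\|\le L\sqrt{2T}$. Each latency is always within $L$ of its Wardrop value, and agent $i$ may follow its Wardrop policy throughout, so $|J_i-J_i^*|\le LT$. ∎

*Proof of Lemma 2:* For $j\ge1$,
$$2^{-j}m_j=\tfrac D2+\textstyle\sum_{l=1}^j2^{-l}p_l\le\tfrac D2+\tfrac D3<D.$$
The number of agents is thus at most $D+2D\sum_{j=1}^R2^j<2^{R+2}D$.

For $j\ge1$, the roads $a_j$ and $b_j$ have load $m_j$ in configuration 0. In configuration 1, their load is $m_0$ if $j=1$ and $2m_{j-1}$ otherwise. Passing from configuration 0 to configuration 1 therefore lowers their loads by $p_j$, and lowers the load of $a_0$ by $p_0=D$. By (2), in configuration 1,
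$$\Delta=-\tfrac12+p_j-2p_{j+1}\le\tfrac12\quad(j<R),\qquad\Delta=\tfrac12+p_R\quad(j=R).$$

Suppose that an agent moves a fraction $q$ from a route with time $C$ and $\mu$ unit roads to a disjoint route with time $C'$ and $\mu'$ unit roads. Its cost changes by
$$(1-q)(C-\mu q)+q(C'+\mu'q)-C=q(C'-C)-\mu q(1-q)+\mu'q^2 .$$
This gives four cases:

| | $j<R$ | $j=R$ |
|---|---|---|
| Configuration 0 | $3q^2-\frac32q$ | $q^2-\frac12q$ |
| Configuration 1 | at least $3q^2-\frac52q$ | $q^2-\frac12q-p_Rq$ |

Setting $q=1$ proves (ii). For (i), the first three entries are at least $-25/48>-2/3$, and so is the last one if $p_R=0$. If $p_R\ge1$, the last entry plus $p_R$ is at least $q^2-\frac32q+1>0$. ∎

*Proof of Theorem 2:* We first build a *cascade* of levers from two integers $n\ge2^{12}$ and $\kappa\ge1$.

*Step 1: parameters.* Let
$$\lambda:=\lfloor\log n\rfloor,\qquad A:=\lceil\lambda2^{-\kappa}\rceil,\qquad u_k:=A2^k+k+6,$$
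$$D_k:=\lfloor2^{\lambda-u_k}\rfloor,\qquad R_k:=u_k-u_{k-1}.$$
Let $K$ be the first index with $u_K>\lambda$. Since $\lambda\ge12$, we have $u_0\le\lambda<u_\kappa$, so $1\le K\le\kappa$. Moreover, $D_k\ge1$ for $k<K$, $D_K=0$, and
$$D_0=2^{\lambda-A-6}\ge2^{-8}\,n^{1-2^{-\kappa}}.\tag{6}$$

*Level* $k\in\{1,\dots,K\}$ consists of three $(D_{k-1},R_k)$-levers. For these levers, $p_{R_k}=D_k$. By Lemma 2, the level has fewer than
$$12\cdot2^{\lambda+u_k-2u_{k-1}}=\tfrac34\,2^{\lambda-k}$$
agents, so the cascade has fewer than $3n/4$ agents. It has $O(\log n)$ classes, because $\sum_kR_k\le u_K\le2u_{K-1}\le2\lambda$.

*Step 2: network.* For each *color* $\gamma\in\mathbb Z_3$, we create a path of unit roads
$$f_{k,\gamma}=(z_{k,\gamma},z_{k+1,\gamma}),\qquad k=0,\dots,K,$$
where $z_{k,\gamma}$ lies in layer $k+4$. We call these three paths *spines*.

Index the levers of level $k$ by $\gamma\in\mathbb Z_3$. Lever $\gamma$ is laid out as follows, where an *exit of color* $\gamma'$ is a lane to $z_{k,\gamma'}$.

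- Its output road is $f_{k-1,\gamma}$.
- Class $\alpha_j$ has color $\gamma$ for even $j$ and color $\gamma+1$ for odd $j$. Every class $\beta_j$ has color $\gamma+2$.
- For $j\ge1$, the roads $a_j$ and $b_j$ belong to steps $k+1$ and $k+2$, and the head of $a_j$ is the tail of $b_j$.
- For $j\ge1$, the head of $a_j$ has one exit, of the color of $\alpha_j$. The head of $b_j$ has two exits, of the colors of $\alpha_{j-1}$ and $\beta_j$.
- Each class has its own origin, joined by a lane to its own decision node in layer $k$. For $k=1$ the two nodes coincide.
- The initial lane of each route leads from the decision node to the tail of the route's first unit road. For route 1 of $\alpha_{R_k}$ and $\beta_{R_k}$, the initial lane is an exit of the color of the class.

All classes of level $k$ and color $\gamma'$ share a destination, which is reached only by a lane from $z_{k+1,\gamma'}$. The network has $O(T\log n)$ roads and fits in any horizon $T\ge K+5$.

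A vehicle cannot pass from one spine to another, so it must enter the spine of its own color. The classes $\alpha_{j-1}$, $\alpha_j$ and $\beta_j$ have three different colors. It follows that each class has exactly the two routes listed in Section IV-B, and that both continue through $f_{k,\gamma'}$, where $\gamma'$ is its color. In particular, level $k-1$ puts a fixed load on each output road of level $k$, as the definition of a lever requires.

*Step 3: strategies.* Call a level *unanimous* if all its vehicles take the same route number. Level 1 takes a given route $x\in\{0,1\}$. For $k<K$, level $k+1$ takes route 1 if level $k$ was unanimous, and route 0 otherwise. This rule depends only on the loads at step $k$.

After any history, all agents of level $k$ are instructed to take the same route number. Suppose that one of them deviates and a fraction $q>0$ of its vehicles takes the other route. Unanimity is then lost. If $k<K$, level $k+1$ responds with configuration 0 instead of configuration 1, so the deviator pays $D_k$ more on its road $f_{k,\gamma'}$. The rest of its cost change is described by Lemma 2, with $p_{R_k}=D_k$.

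*Step 4: the case $V=1$.* Here $q=1$. By Lemma 2(ii), a deviation raises the cost by at least $(\frac12-D_k)+D_k=\frac12$. This also holds for $k=K$, since $D_K=0$. The profile is thus an SPE for both values of $x$, and the two loads of $f_{0,0}$ differ by $D_0$. Take $n=N$ and $\kappa=T-5$, and place the unused agents on a separate lane. The claim follows from (6).

*Step 5: the case $V\ge2$.* For $k<K$, Lemma 2(i) and $D_k\ge1$ show that no deviation is profitable. It remains to impose a penalty of at least $2/3$ on level $K$ when it is not unanimous.

For each color $\gamma$, write $f:=f_{K,\gamma}$. We add consecutive roads $h_1,\dots,h_5$ of slope 12 at steps $K+6,\dots,K+10$. We also add six agents, each with its own origin and destination, connected by lanes as follows.

- A *leader* chooses at step $K+1$ between crossing $f$ and bypassing it. In both cases it then crosses $h_1,\dots,h_5$.
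- *Follower* $j\in\{1,\dots,5\}$ chooses at step $K+2$ between crossing $f$ and crossing $h_j$. It then takes a zero-time lane to its destination.

After crossing $f$, a follower could also trail the leader, but leaving at once is always optimal. The levels gain no new routes, and the network fits in any horizon $T\ge K+11$.

Let $q$ be the realized fraction of the leader's vehicles heading for $f$, which the followers observe. Let $\pi_j$ be the probability that follower $j$ assigns to $f$, and set $\nu:=1-1/V\in[\frac12,1)$. The fraction of $V$ vehicles that independently take a road with probability $\pi$ has second moment $\nu\pi^2+(1-\nu)\pi$. Hence the cost of follower $j$ is convex in $\pi_j$, with derivative
$$q+\textstyle\sum_{l\ne j}\pi_l+26\nu\pi_j+\text{const}.$$
We choose the times of its initial lanes so that the constant equals $-1/2$. The followers are then in equilibrium when they all use
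$$\pi(q):=\big(\tfrac12-q\big)_+/\Lambda,\qquad\Lambda:=4+26\nu\in[17,30).$$

Given $q$, the expected cost $\psi(q)$ of the leader equals $q^2+5q\pi(q)-60\pi(q)$ plus an affine function of $q$. We choose the times of its initial lanes so that $\psi(0)=\psi(1)$. Then
$$\psi(q)-\psi(0)=-q(1-q)+5q\pi(q)+\tfrac{30}\Lambda\min\{q,1-q\}\ge0,$$
so both $q=0$ and $q=1$ are optimal for the leader.

We let the leader bypass $f$ if level $K$ was unanimous, and cross $f$ otherwise. A loss of unanimity raises the expected load of $f$ by $1-5/(2\Lambda)>2/3$, as required. The profile is again an SPE for both values of $x$.

Finally, take $n=N$ and $\kappa=T-11$. The construction uses fewer than $3N/4+18\le N$ agents, and the others go on a separate lane. Dividing all latencies by 12 and applying (6) concludes the proof. ∎

*Proof of Corollary 1:* The upper bound is Theorem 1, which also gives (i). On the road identified in Theorem 2, one of the two SPEs differs from $c^*$ by at least half of their difference. This gives the lower bound, and (ii) follows from $N^{-1/\log N}=1/2$. For $T\ge15$, the two bounds imply
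$$2^{2^{T-11}}<N_\delta\le\big\lceil(16\sqrt T/\delta)^{2^T}\big\rceil,$$
which proves (iii). ∎

### C. Proofs of Section V

*Proof of Theorem 3:* For affine latencies with non-negative coefficients, the cost of a Wardrop equilibrium is at most $4/3$ times that of any feasible flow [21]. The upper bound follows from Theorem 1 and $\mathrm{OPT}\ge1$.

For the lower bound, take the cascade with $n:=\lfloor N/\sqrt L\rfloor\ge2^{12}$ and $\kappa:=\lceil\log\log N\rceil$, and delay it by two steps. Here $A=1$, so the integer $E:=D_0/2$ lies between $2^{-9}n$ and $2^{-8}n$. We add $E$ *enforcers*. Together with the cascade they number at most $n$, and the remaining agents, at least $N/2$, are *commuters*.

- Commuter $i$ chooses at step 1 between a lane of time 0 and a detour of time $E$. Both lead to its own unit road $w_i$ at step 3, and then to its own destination.
- Each enforcer chooses at step 2 whether to reach $z_{0,0}$ by a direct lane or through one of the roads $w_i$. It then crosses $f_{0,0}$ and leaves for the enforcers' destination.

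The enforcers thus put a fixed load on $f_{0,0}$, which we account for in (2).

We prescribe the following strategies. All commuters take the detour. The enforcers go through $w_i$ for the least $i$ who skipped the detour, and take the direct lane if there is none. Level 1 takes route 1 if all enforcers obeyed this rule, and route 0 otherwise. The other levels behave as before.

A deviating commuter saves $E$ and pays $E$ more on $w_i$. A deviating enforcer saves at most $E+1$ and pays $D_0=2E$ more on $f_{0,0}$. Step 4 of the proof of Theorem 2 covers the levels, since it holds after any history and for either instruction to level 1. Hence the profile is an SPE.

Now multiply all latencies by $L$ and add the constant 1, in the original time units, to every road of step 1. This preserves the equilibrium. Its social cost is at least
$$\frac12\cdot\frac{LE}N\ge2^{-11}\sqrt L .$$

For comparison, let the commuters skip the detour, the enforcers go directly, and all levels take route 0. Before rescaling, each commuter pays one unit. Each of the at most $n$ other agents pays at most $2n$ on unit roads and at most $2n+\frac12$ on its initial lane, hence at most $5n$ in total. Therefore
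$$\mathrm{OPT}\le1+L/N+5Ln^2/N^2\le7,$$
and the ratio is at least $2^{-14}\sqrt L$. ∎

*Proof of Theorem 4:* Choose $K\ge2$ with $3\cdot2^{K-1}\le N<3\cdot2^K$, and set $m_k:=2^{K-k}$ and $\omega_k:=(8N)^{-k}$. Times are again in units of $1/N$.

*Agents.* Level 1 is a single squad of $m_1$ vehicles. Each level $k=2,\dots,K$ has two squads of $m_k$ vehicles. One further vehicle is the *inspector*. This uses $3\cdot2^{K-1}-1$ vehicles, and the others travel on a separate lane.

Number the vehicles of level $k$ by $1,\dots,n_k$, and let $S_k:=\{1,\dots,n_k,*\}$. Set $S_0:=\{1,*\}$ and $o_0:=1$.

*Routes of the levels.* Each vehicle $v$ of level $k$ owns two consecutive unit roads $e^k_{v,1}$ and $e^k_{v,2}$. If it belongs to squad $s$, it has one route for each $o\in S_{k-1}$. This route crosses, in order:

1. a *sensor* road of slope $N\omega_k$, specific to $(k,v,o)$;
2. the road $e^{k-1}_{o,s}$ if $o\ne*$, and a lane of time 2 if $o=*$;
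3. its own two roads.

Here $e^0_{1,1}$ is a unit road without an owner.

*Routes of the inspector.* The inspector successively chooses $o_1\in S_1,\dots,o_K\in S_K$. It chooses $o_k$ at a node labelled $(k,o_{k-1})$.

- The choice $o_k=v\ne*$ takes it through a lane of time $v\omega_k$ and the sensor $(k,v,o_{k-1})$.
- The choice $o_k=*$ takes it through a lane of time $(n_k+1+N)\omega_k$.

At the end, it crosses $e^K_{o_K,1}$ if $o_K\ne*$, and a lane of time 2 otherwise. This last part costs it exactly 2 in either case.

*Timing and access.* Level $k$ decides at step $3k-2$, the inspector chooses $o_k$ at step $3k-1$, and the sensors of level $k$ belong to step $3k$. The road $e^0_{1,1}$ belongs to step $3K+2$. For $k\ge1$, the road $e^k_{v,s}$ belongs to step $3K+3k+s$. All connections are lanes, so $6K+3\le6\log N$ steps suffice. Each vehicle has access only to the roads of its listed routes, and these roads contain no further route for it.

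*The inspector's choice.* Say that a vehicle of level $k$ *complies* if it selects $o_{k-1}$. Choosing $o_k=v$ costs the inspector $(v+N)\omega_k$ if $v$ did not comply, and $(v+2N)\omega_k$ if it did. The cheapest choice is therefore the first non-complying vehicle, or $*$ if there is none. It is cheapest by a margin of at least $\omega_k$.

The later choices cost the inspector at most $\sum_{j>k}3N\omega_j<\omega_k$ in total. In every SPE and after every history, the inspector thus makes the cheapest choice.

*The levels' choices.* We show that, in every SPE and after every history, all vehicles of level $k$ comply with probability one. We use downward induction on $k$ and, within a level, upward induction on $v$. Suppose that the vehicles $1,\dots,v-1$ comply.

If $v$ complies, then $o_k\ne v$, and $v$ is alone on its own two roads. If $v$ does not comply, then $o_k=v$. For $k<K$, both squads of level $k+1$ then join it, which adds $2m_{k+1}=m_k$ to its cost. For $k=K$, the inspector joins it, which adds $1=m_K$.

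Whatever the other vehicles of level $k$ do, the choice of $v$ changes its cost in item 2 by at most $m_k-1$, and its sensor cost by at most $N\omega_k\le1/8$. Complying is therefore strictly better, which completes the induction.

*The outcome.* All of level 1 takes $e^0_{1,1}$, and every later choice is $*$. In the original units, this road has latency $m_1/N>1/6$, so the social cost exceeds $1/36$. If instead everybody chooses $*$, each vehicle pays at most $5/N$, so $\mathrm{OPT}\le5/N$.

Finally, if $e^0_{1,1}$ carries flow in the Wardrop equilibrium, then some vehicle of level 1 finds it no worse than the route $*$. Its Wardrop latency is thus at most $(2+2N\omega_1)/N\le3/N$. ∎
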